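# Decomposition in discrete mathematical programming: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of discrete programs can be solved by decomposition. Variables range over a fixed finite set, and programs are built from a fixed finite collection of cost functions and constraints that allows variables to be fixed. A program has $N$ blocks of arbitrary size, $n$ linking variables and $L$-bit objective values. If the class has a cyclic fractional polymorphism, which is the known criterion for polynomial solvability, then its programs can be solved exactly, in polynomial time, by exchanging a number of bits polynomial in $n$, $N$ and $L$ alone. Dual functions with descriptions of this length then close the duality gap. For every other class, two blocks already require $\Omega(2^n)$ bits, whatever the computing power, and gap-free dual functions require exponentially long descriptions. We also exhibit a polynomially solvable class in which a master needs exponential effort if it can only call an exact solver for the class on one block at a time.

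*AMS Subject Classification:* 90C27, 90C60, 68Q11.

*Key words:* Decomposition, duality theory, finite parametrization, valued constraint satisfaction.

## 1. Introduction

Flippo and Rinnooy Kan (1993) showed that the methods of Benders (1962) and Dantzig and Wolfe (1960) extend to arbitrary programs once multipliers are replaced by the dual functions of Tind and Wolsey (1981). A dual function, however, may be as complicated as the subprogram it summarizes. They therefore singled out *finite parametrizability* of the dual functions as the property that makes decomposition workable, and observed that it does not require convexity. This leaves open which nonconvex programs have that property in a useful form, and whether decomposition is then efficient.

We answer both questions for programs on a finite domain whose blocks share variables. A class of programs is specified by finitely many types of cost terms and constraints, including those that fix a variable. The complexity of such classes is known: those with a cyclic fractional polymorphism are polynomially solvable, and the others are NP-hard (Kozik and Ochremiak, 2015; Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020). The algorithms behind this classification read the whole program. In decomposition the master must work with summaries of blocks that may be exponentially larger than the set of linking variables.

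Our main result is that the same criterion governs decomposition. On its positive side, the information exchanged does not depend on the size of the blocks, and all subprograms are solved in polynomial time. On its negative side no scheme avoids exponential communication. The latter statement needs no complexity assumption.

The result is stated in Section 2. Section 3 is auxiliary and adapts tools from constraint satisfaction to decide feasibility. Section 4 contains the central step, which shows that a linear relaxation has no duality gap even though each block prunes its private variables without regard to the other blocks. Section 5 gives the lower bound. It also shows that subprograms drawn from the class itself, such as those obtained by fixing variables, cannot in general replace the linear ones. Earlier work is discussed where it is used.

## 2. Programs and dual functions

Let $A$ be a set of $q$ elements. A *language* $\Gamma$ is a finite set of functions $\varphi:A^r\to\mathbb Z\cup\{+\infty\}$, where $+\infty$ expresses a constraint. We assume throughout that

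$$\text{for each } a\in A,\ \Gamma \text{ contains the unary function equal to } 0 \text{ at } a \text{ and } +\infty \text{ elsewhere.}\tag{1}$$

A *$\Gamma$-expression* is an integer constant plus a non-negative integer combination of members of $\Gamma$ applied to variables. We put $0\cdot\infty=\infty$, so a term of weight zero is a pure constraint. Consider

$$\mathrm P:\qquad \min_{x,y_1,\dots,y_N}\ \sum_{b=1}^N f_b(x,y_b),\tag{2}$$

where each *block* $f_b$ is a $\Gamma$-expression in the *linking variables* $x\in A^n$ and its own *private variables* $y_b$. All finite values of $f_b$ are at most $2^L$ in absolute value. The *value function* of block $b$ is $v_b(x)=\min_{y_b}f_b(x,y_b)$, and $\operatorname{val}(\mathrm P)$ denotes the optimal value.

A *decomposition scheme* is any protocol between a master, who knows only $\Gamma,n,N,L$, and the blocks, each of which also knows its own $f_b$. At the end the master must report $\operatorname{val}(\mathrm P)$ and, if this is finite, an optimal $x$.

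In the framework of Flippo and Rinnooy Kan, a dual solution for block $b$ amounts to a minorant of $v_b$. Accordingly, a family $\mathcal W$ of functions $A^n\to\mathbb R\cup\{+\infty\}$ is *gap-free* for $(n,N,L)$ if every program with these parameters admits $w_1,\dots,w_N\in\mathcal W$ with

$$w_b\le v_b\quad(b=1,\dots,N),\qquad \min_x\sum_b w_b(x)=\operatorname{val}(\mathrm P).$$

A probability distribution $\omega$ on operations $g:A^m\to A$ *improves* a function $\varphi$ if

$$\mathbb E_{g\sim\omega}\,\varphi\big(g(a^1,\dots,a^m)\big)\le\frac1m\sum_{s=1}^m\varphi(a^s)$$

for all tuples $a^1,\dots,a^m$, with $g$ applied coordinatewise. It is a *fractional polymorphism* of $\Gamma$ if it improves every member of $\Gamma$. It is *cyclic* if $m\ge2$ and each $g$ in its support is invariant under cyclic shifts of its arguments. Submodularity, for example, is improvement by the uniform distribution on $\{\min,\max\}$.

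**Theorem 2.1** (Dichotomy). *Let $\Gamma$ be a language satisfying (1).*

(a) *If $\Gamma$ has a cyclic fractional polymorphism, then there is a deterministic decomposition scheme in which the number of bits exchanged and the running time of the master are polynomial in $n,N,L$. The running time of block $b$ is polynomial in these parameters and the size of $f_b$. Moreover, there is a gap-free family whose members are indexed by strings of length polynomial in $n,N,L$.*

(b) *Otherwise, for $N=2$ and some $L=O(n)$, every decomposition scheme exchanges $\Omega(2^n)$ bits in the worst case. This holds even with unlimited computation, randomization and error probability $1/3$. Moreover, there are $2^n$ points on which every gap-free family realizes all $2^{2^n}$ patterns of positive and non-positive values.*

The polynomials in (a) depend on $\Gamma$. Until the end of Section 4 we fix a cyclic fractional polymorphism $\omega$ of $\Gamma$, of arity $m$. A function with values in $\mathbb Q\cup\{+\infty\}$ is *admissible* if $\omega$ improves it. Admissibility is preserved by non-negative combinations, addition of constants, identification of variables and partial minimization. The set on which an admissible function is finite is closed under the operations in the support of $\omega$, and the $0/\infty$ indicator of any set so closed is admissible.

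Given a sum of terms and a domain $D_v\subseteq A$ for each variable $v$, the *basic relaxation* is the following linear program. It has a distribution $\mu_v$ on $D_v$ for each variable and, for each term, a distribution on the tuples at which that term is finite. The marginal of the latter in each position must equal $\mu_v$ for the variable $v$ in that position. The objective is the total expected value of the terms.

**Theorem 2.2** (Kolmogorov et al., 2017). *Consider a finite sum of admissible terms that has a feasible solution. If each $D_v$ is the set of values taken by $v$ in feasible solutions, then the value of the basic relaxation equals the minimum of the sum.*

## 3. Decomposing the constraints

An *algebra* will be a set of at most $q$ elements with an $m$-ary operation $w$ such that $w(a,\dots,a)=a$ and $w(c,\dots,c,a,c,\dots,c)$ does not depend on the position of $a$. Products, subalgebras, congruences and quotients have their usual meaning. Singletons and congruence classes are subalgebras.

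A *system* $\Theta$ consists of algebras $D_1,\dots,D_n$ and possibly empty subalgebras $R_1,\dots,R_N$ of their product. Its solutions are the points of $\bigcap_bR_b$. By (1), any operation in the support of $\omega$ makes $A$ an algebra, and the sets $R_b=\{x:v_b(x)<\infty\}$ form a system. A *box query* asks whether $R_b$ meets a given product of subsets of the domains.

**Theorem 3.1** (Feasibility). *For fixed $q$ and $m$, solvability of a system can be decided by box queries in time polynomial in $n$ and $N$.*

The proof combines the consistency tests of Zhuk (2018, 2020) with the retraction of Maróti (2011), used as in Bulatov (2017). We first collect what is needed.

Let $W$ be the composition of $w$ along a complete $m$-ary tree of depth $2\cdot q!$. The operations $w$ and $W$ can be expressed in terms of each other, so they have the same subalgebras and congruences. Put

$$a\cdot c=W(c,\dots,c,a).$$

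The position of $a$ is again immaterial. The map $a\mapsto a\cdot c$ is the $(2\cdot q!)$-th iterate of a self-map of a set of at most $q$ elements, so $(a\cdot c)\cdot c=a\cdot c$. In Zhuk's terminology, $W$ is a special weak near-unanimity operation.

Call an algebra $D$ *plain* if $a\cdot c=a$ identically. Subalgebras and quotients of plain algebras are plain. Let $\kappa(D)$ be the largest congruence all of whose pairs $(c,c')$ satisfy $a\cdot c=a\cdot c'$ for every $a$. Call $D$ *faithful* if $\kappa(D)$ is the equality relation.

The following notions concern *instances*, that is, lists of constraints, each of which is a subalgebra of the product of the domains of its variables.

- A relation is *subdirect* if each of its variables takes every value in its domain.
- A *path* is a sequence of variables with a constraint containing each consecutive pair. It *connects* $a$ to $c$ if values can be chosen along it, starting at $a$ and ending at $c$, so that each consecutive pair extends to a tuple of the corresponding constraint.
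- An instance is *cycle-consistent* if its constraints are subdirect and each closed path connects every value to itself. It is *linked* if any two values of a variable are connected by some closed path.
- An instance is *fragmented* if its constraints split into two non-empty groups without common variables. It is *irreducible* if every instance formed from projections of its constraints is fragmented, is linked, or has a subdirect solution set.
- In an *expanded covering* of an instance, each variable has a parent in that instance with the same domain. Each constraint either has distinct parents and, when read on them, is implied by one original constraint, or has a single parent and contains all constant tuples.

Finally, Zhuk defines *perfect linear* congruences. We use only the following part of the definition. If $\sigma$ is perfect linear on $D$, then there are a prime $p$ and a subalgebra $\zeta$ of $D\times D\times\mathbb Z_p$ such that

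$$\operatorname{pr}_{1,2}\zeta\supsetneq\sigma,\qquad\text{and}\qquad (c,c',z)\in\zeta\ \Rightarrow\ \big[z=0\Leftrightarrow(c,c')\in\sigma\big].\tag{3}$$

Here $W$ acts on $\mathbb Z_p$ as the sum of its arguments, and its arity is $1$ modulo $p$.

**Theorem 3.2** (Zhuk, 2024). *A cycle-consistent irreducible instance with non-empty domains and no solution has an expanded covering whose solution set is not subdirect and which has the following property. For each of its constraints and each variable in that constraint, there is a perfect linear congruence such that changing the variable within a congruence class preserves the constraint.*

This is the main theorem in Section 3.3 of that paper, applied with the trivial reduction to a crucial weakening of the instance, together with its Lemma 34(p).

**Lemma 3.1.** *The equality relation on a faithful algebra is not perfect linear.*

**Proof.** Suppose that (3) holds for equality. Then $(a,a,0)\in\zeta$ for every $a$. If $(c,c',z)\in\zeta$, then $(a\cdot c,a\cdot c',0)\in\zeta$, since $W(z,\dots,z,0)=0$ in $\mathbb Z_p$. Hence $a\cdot c=a\cdot c'$. The equivalence relation generated by the reflexive subalgebra $\operatorname{pr}_{1,2}\zeta$ is a congruence. It differs from equality and lies in $\kappa(D)$, a contradiction. $\square$

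**Proof of Theorem 3.1.** The *width* of a system is the largest size of a domain that is not plain, or zero if there is none. We use induction on the width. For every derived system below, a box query translates into one box query for the original system.

*Width zero.* The operation $M(a,c,e)=W(a,c,\dots,c,e)$ satisfies $M(a,c,c)=M(c,c,a)=a$. Let $R=R_1\times\dots\times R_N$. For each position $i$ and each $a\in\operatorname{pr}_iR$, find $t\in R$ with $t_i=a$. Then find, for each $c$, a tuple of $R$ that agrees with $t$ before position $i$ and has $c$ there, if one exists. All of this is done by fixing coordinates one at a time.

If any $u,u'\in R$ agree before $i$ and have $u_i=a$ and $u'_i=c$, then $M(t,u,u')$ is such a tuple. The tuples found therefore form a compact representation of $R$ in the sense of Bulatov and Dalmau (2006). Their algorithm updates such a representation in polynomial time when an explicit constraint is added. Adding the equalities between the $N$ copies of each variable decides solvability. The algorithm may be run on the disjoint union of the finitely many possible domains, with $M$ extended subject to its two identities.

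Now let the width be at most $k\ge1$. Call a variable *critical* if its domain has size $k$ and is not plain.

*Case 1: all critical domains are faithful.* We apply three tests in order. Each produces subalgebras of the domains that retain all solutions. If one of these is empty we stop. If one is proper, we restrict to it and start again. This creates no new critical variable and happens at most $nq$ times.

(i) Start from $\rho_{ij}=\bigcap_b\operatorname{pr}_{ij}R_b$, including $i=j$. Replace $\rho_{ij}$ by $\rho_{ij}\cap(\rho_{il}\circ\rho_{lj})$ until nothing changes, and keep the $a\in D_i$ with $(a,a)\in\rho_{ii}$.

If nothing is removed, the system is cycle-consistent. Indeed, let $i=j_0,\dots,j_r=i$ be a closed path and put $a_0=a$. From $(a_s,a)\in\rho_{j_si}$ we obtain $a_{s+1}$ with $(a_s,a_{s+1})\in\rho_{j_sj_{s+1}}$ and $(a_{s+1},a)\in\rho_{j_{s+1}i}$. At the end $a_r=a$.

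(ii) Form a graph on the pairs $(i,\sigma)$, where $\sigma$ is a congruence of $D_i$ with at least two classes. Join $(i,\sigma)$ to $(j,\tau)$ if some $\operatorname{pr}_{ij}R_b$ induces a bijection $D_i/\sigma\to D_j/\tau$. By cycle-consistency, a walk from $(i,\sigma)$ to $(i,\sigma')$ maps $a/\sigma$ to $a/\sigma'$ for every $a$. So each variable occurs at most once in a component, and the classes can be numbered so that all these bijections preserve the numbers.

For each component, project all $R_b$ onto its variables. A solution of the projected system lies in classes with a common number, and restriction to those classes gives width less than $k$. We can therefore compute recursively which values occur in its solutions, and keep only those.

If nothing is removed, the system is irreducible. To see this, take an instance of projections that is neither fragmented nor linked. Connection by closed paths defines a congruence with at least two classes on each of its domains, and its constraints induce bijections between the quotients. Its variables thus belong to one of the tested components, so its solution set is subdirect.

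(iii) Replace each critical variable $i$ by variables with domains $D_i/\sigma$, one for each congruence $\sigma$ other than equality, and replace each $R_b$ by its image. The resulting system $\Theta^\flat$ has width less than $k$. For every $i$, keep those $a\in D_i$ whose image extends to a solution of $\Theta^\flat$.

If no test removes a value, we claim that $\Theta$ is solvable. Otherwise take the covering $\Upsilon$ of Theorem 3.2. Fix $i$ and $a\in D_i$. By (iii) there are points $r^b\in R_b$ and a point $x$ with $x_i=a$ that all have the same image in $\Theta^\flat$. Thus $x$ and $r^b$ agree in non-critical coordinates. In critical coordinates they agree modulo every congruence other than equality, and hence, by Lemma 3.1, modulo every perfect linear congruence.

Give each variable of $\Upsilon$ the value that $x$ gives its parent. Constraints with a single parent are satisfied. A constraint implied by $R_b$ is satisfied by $r^b$, and remains satisfied as we change $r^b$ to $x$ one coordinate at a time. Since $i$ and $a$ were arbitrary, $\Upsilon$ has a subdirect solution set, a contradiction.

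*Case 2: some critical domain $D_i$ is not faithful.* Form $\Theta'$ by factoring every critical domain by its congruence $\kappa$. Case 1 applies to $\Theta'$, also after fixing variables. If some class of $D_i$ occurs in no solution of $\Theta'$, restrict $D_i$ to the classes that do occur.

Otherwise choose $c\in D_i$ for which $a\mapsto a\cdot c$ is not the identity, and find a solution $s$ of $\Theta'$ whose $i$-th entry is the class of $c$. The maps $p_j(a)=a\cdot s_j$ are well defined by the definition of $\kappa$, and they are idempotent. Each $R_b$ contains a point with image $s$, so $p=(p_j)_j$ maps $R_b$ into itself. Consequently $\Theta$ is solvable if and only if the system with relations

$$p(R_b)=R_b\cap\prod_jp_j(D_j)$$

is solvable. Its domains $p_j(D_j)$ are algebras under $p_j\circ w$, and these operations preserve its relations. A domain either stays unchanged or shrinks, plain domains are unchanged, and $D_i$ shrinks.

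Either alternative reduces the number of critical variables, so Case 1 is reached after at most $n$ repetitions. In all, width $k$ requires polynomially many calls at smaller width, each on $O(n)$ variables. Since $k\le q$, the running time is polynomial. $\square$

**Lemma 3.2.** *For the system arising from* P*, a block that is told each transformation can answer the master's queries in polynomial time.*

**Proof.** Theorem 3.1 solves explicitly listed instances in polynomial time, since their box queries are table look-ups. Block $b$ maintains such an instance whose solutions project onto the current $R_b$. Initially it consists of the constraints of $f_b$. A restriction adds a unary constraint, a quotient adds a variable and the graph of the quotient map, and a projection makes variables private. For a retraction, the block finds a solution $r$ of its instance with image $s$ and applies $a\mapsto a\cdot r_v$ at every variable $v$. Each query in the proof merely fixes some variables of the current system, so it is answered by solving an explicit instance. $\square$

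## 4. Decomposing the objective function

Assume that P is feasible. From now on $D_i$ denotes the set of values of $x_i$ in feasible solutions of P. These sets are found by $nq$ applications of Theorem 3.1. Theorem 2.2 would require the same computation for every private variable, and the communication would then grow with the blocks. Applying Theorem 2.2 to the functions $v_b$ instead would require minimizing them under arbitrary separable prices, which can be NP-hard.

We avoid both difficulties. The *local domain* of a private variable of block $b$ is the set of values it takes at points with $x\in\prod_iD_i$ and $f_b(x,y_b)<\infty$. It may contain values that occur in no feasible solution of P. Let $\ell_b(\mu)$ be the value of the basic relaxation of $f_b$ with local domains, when the distributions $\mu=(\mu_1,\dots,\mu_n)$ on $D_1,\dots,D_n$ are prescribed. We write $\delta_x$ for the tuple of point masses at $x$.

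**Theorem 4.1** (No duality gap under local pruning). *If* P *is feasible, then*

$$\min_\mu\ \sum_b\ell_b(\mu)=\operatorname{val}(\mathrm P).$$

The idea is to find a box on which the blocks can be optimized independently, and into which the linking variables can be driven by finite admissible penalties.

A *potential* for $i$ is an admissible unary function that is finite exactly on $D_i$. A subset of $D_i$ is *exposed* if it is the set of minimizers of a potential. We shall use the following observation:

$$\text{every potential is constant on each inclusion-minimal exposed set.}\tag{4}$$

Indeed, if $u$ exposes $B$ and $u'$ is a potential, then for large $M$ the potential $Mu+u'$ exposes the minimizers of $u'$ within $B$.

Consider functions whose variables are copies of the linking variables, with copies of $x_i$ restricted to $D_i$. Such a function is *anchored* if it is admissible and is finite whenever all copies take their values from one feasible solution of P. Minimizing an anchored function over all variables but one gives a potential. Adding potentials and identifying copies of the same variable preserve anchoredness.

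**Lemma 4.1.** *An anchored function $H(x_1,\dots,x_n)$ has a minimizer in some product $B_1\times\dots\times B_n$ of minimal exposed sets.*

**Proof.** Put $H_0=H$. The values of $x_i$ at minimizers of $H_{i-1}$ form an exposed set. Choose a minimal exposed subset $B_i$ of it and a potential $u_i\ge0$ with zero set $B_i$. Then $H_i=H_{i-1}+u_i(x_i)$ is anchored and has the same minimum as $H_{i-1}$. Any minimizer of $H_n$ is as required. $\square$

For such a product $B$, let $\min_B\Phi$ denote the minimum of $\Phi$ with all copies of $x_i$ confined to $B_i$.

**Lemma 4.2** (Gluing). *Let $B$ be a product of minimal exposed sets, and let $\Phi$ be anchored with $\theta=\min_B\Phi<\infty$. Identifying two copies of the same linking variable does not change $\min_B\Phi$.*

**Proof.** Choose potentials $u_j\ge0$ with zero sets $B_j$, and add $Mu_j$ at every copy of every $x_j$. For large $M$, the minimizers of the resulting function are exactly the minimizers of $\Phi$ over $B$. Let $T(c,c')$ be its minimum when the two given copies of $x_i$ equal $c$ and $c'$. Then $T$ is admissible, $T(c,c)$ is finite for all $c\in D_i$, and $T$ attains its minimum $\theta$ only in $B_i\times B_i$.

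By (4), the potential $c\mapsto\min_{c'}T(c,c')$ equals $\theta$ throughout $B_i$. So every vertex of the digraph on $B_i$ with arcs $\{T=\theta\}$ has a successor, and the digraph contains a cycle of length at most $q$. Repeating this cycle and inserting fewer than $q$ steps of the form $(c,c)$ gives a closed sequence $c_0,\dots,c_K=c_0$ of any prescribed length $K$, with

$$\frac1K\sum_{s<K}T(c_s,c_{s+1})\le\theta+O(1/K).\tag{5}$$

For every $K=m^r$ there is a cyclic distribution of arity $K$ that improves all admissible functions. To obtain it, draw $g'$ from the distribution of arity $K/m$ and, independently, $g$ from $\omega$. Apply $g'$ to the arguments in each residue class of positions modulo $m$, and apply $g$ to the $m$ results.

A cyclic operation maps the $K$ pairs $(c_s,c_{s+1})$ to a pair with equal entries. Hence (5) gives $\min_cT(c,c)\le\theta+O(1/K)$. Letting $K\to\infty$ proves the lemma. $\square$

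**Proof of Theorem 4.1.** Let $\lambda$ be the left-hand side. Clearly $\lambda\le\operatorname{val}(\mathrm P)$. Take a rational optimal solution of the relaxation, with common denominator $K$. Represent the distribution of each variable $v$ by a list $\alpha_v(1),\dots,\alpha_v(K)$, and that of each term $t$ by a list of $K$ tuples. If $t$ has variables $v_1,\dots,v_r$, the marginal conditions give permutations $\rho_{t1},\dots,\rho_{tr}$ of $\{1,\dots,K\}$ such that its $s$-th tuple is $\big(\alpha_{v_j}(\rho_{tj}(s))\big)_j$.

Introduce a variable $(v,\pi)$, with the domain of $v$, for each permutation $\pi$ of $\{1,\dots,K\}$. For each $t$ and $\pi$, place a copy of $t$ with weight $1/K!$ on the variables $(v_j,\rho_{tj}\circ\pi)$. Let $V_b$ be the sum of the copies of the terms of block $b$, together with its constant, minimized over the private copies. Let $h_b(x)$ be the value of $V_b$ when all copies of each $x_i$ equal $x_i$. Then

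$$\ell_b(\delta_x)\le h_b(x)\le v_b(x)\qquad\Big(x\in\prod_iD_i\Big).\tag{6}$$

The first inequality follows by taking empirical distributions over $\pi$. The second follows by giving all copies of a private variable the same value.

For each $s$, the assignment $(v,\pi)\mapsto\alpha_v(\pi(s))$ gives the copy of $t$ indexed by $\pi$ the $\pi(s)$-th tuple of $t$. Its total cost is therefore $\lambda$. When $s$ is uniformly distributed, each copy of $x_i$ has distribution $\mu_i$. So the basic relaxation of $H=\sum_bh_b$, regarded as a sum of the $N$ admissible terms $V_b$ with repeated variables, has value at most $\lambda$. By (6), $H$ is anchored, and the feasible values of $x_i$ for $H$ are exactly $D_i$. Theorem 2.2 now gives $\min H\le\lambda$.

By Lemma 4.1, $H$ has a minimizer $x^0$ in a product $B$ of minimal exposed sets. Let $u_i\ge0$ be potentials with zero sets $B_i$. The feasible values of the variables in $f_b+M\sum_iu_i(x_i)$ are the $D_i$ and the local domains. Theorem 2.2 thus applies to this single block and yields

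$$\min_x\Big\{v_b(x)+M\sum_iu_i(x_i)\Big\}\le\ell_b(\delta_{x^0})\le h_b(x^0)$$

for every positive integer $M$. Hence $\min_Bv_b\le h_b(x^0)$.

Finally, give each block its own copy $x^b$ of the linking variables. The function $\sum_bv_b(x^b)$ is anchored, and its minimum over $B$ is at most $H(x^0)\le\lambda$. By Lemma 4.2 we may identify the copies one pair at a time without changing this minimum. Therefore $\operatorname{val}(\mathrm P)\le\lambda$. $\square$

Theorem 4.1 strengthens Theorem 2.2, in that global information is needed only for the linking variables. The use of unary functions to single out values goes back to Huber et al. (2014). The closed-walk argument in Lemma 4.2 is a valued version of one in Barto and Kozik (2012).

We can now describe the scheme. For an integer $\tau$, let $Q_\tau$ be the convex hull of the points $(\delta_x,v_1(x),\dots,v_N(x))$ with $\sum_bv_b(x)\le\tau$. The following procedure decides whether $\operatorname{val}(\mathrm P)\le\tau$.

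**Decomposition Procedure.**

*Step 0. Feasibility phase.* Compute $D_1,\dots,D_n$ by Theorem 3.1. If one is empty, **stop** [P is infeasible].

*Step 1. Pruning phase.* Each block computes its local domains.

*Step 2. Master program phase.* Advance the ellipsoid method for non-emptiness of $Q_\tau$. If it terminates, **stop** with its answer. Otherwise let $(\mu,t_1,\dots,t_N)$ be its next query. If $\sum_bt_b>\tau$, supply the inequality $\sum_bt_b\le\tau$ and repeat Step 2.

*Step 3. Subprogram phase.* Block $b$ tests whether $(\mu,t_b)$ lies in the epigraph of $\ell_b$. If all blocks accept, **stop** [$\operatorname{val}(\mathrm P)\le\tau$]. Otherwise a rejecting block returns a short separating vector, constructed below; go to Step 2.

**Proof of Theorem 2.1(a).** Steps 0 and 1 meet the stated bounds by Theorem 3.1 and Lemma 3.2. The stop in Step 3 is correct by Theorem 4.1.

Suppose that block $b$ rejects $e=(\mu,t_b)$, a rational point of dimension $d\le nq+1$ and common denominator $\Delta$. Linear programming gives a vector $c$ with $c^\top(e-e')>0$ for all $e'$ in the epigraph of $\ell_b$. This includes every point $e'=(\delta_x,v_b(x))$ with $x\in\prod_iD_i$ and $v_b(x)<\infty$.

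The length of $c$ may depend on the size of the block, so the block shortens it. Given an integer $R$, the algorithm of Frank and Tardos (1987) finds in polynomial time an integer vector $\tilde c$, of length polynomial in $d$ and $\log R$, such that $\tilde c^\top z$ and $c^\top z$ have the same sign for all integer $z$ with $\|z\|_1<R$. Take $R$ just above $\Delta(\|e\|_1+n+2^L)$ and $z=\Delta(e-e')$. Then $\tilde c$ separates the query from $Q_\tau$, and its length is polynomial in $n$, $L$ and the length of the query.

The vertices of $Q_\tau$ have length polynomial in $n,N,L$. The ellipsoid method therefore terminates in time polynomial in these parameters (Grötschel et al., 1988, Theorem 6.4.1). Binary search on $\tau$ gives $\operatorname{val}(\mathrm P)$. Fixing the linking variables in turn, as (1) permits, gives an optimal $x$.

It remains to construct the dual functions. For a transcript $t$ of the scheme, let $w_{b,t}$ be the pointwise minimum of the value functions of all blocks with parameters $n,L$ that would send the replies of block $b$ in $t$. If $t$ is the transcript of P, then $w_{b,t}\le v_b$. Given $x$, choose for each $b$ a block attaining $w_{b,t}(x)$. These blocks form a program with transcript $t$, and hence with optimal value $\operatorname{val}(\mathrm P)$. Thus $\sum_bw_{b,t}(x)\ge\operatorname{val}(\mathrm P)$, and the functions $w_{b,t}$ form the required family. $\square$

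Two comments relate this to earlier methods.

- When all costs are finite, exactness of the basic relaxation for tractable classes is due to Thapper and Živný (2016), and Lagrangean Decomposition (Guignard and Kim, 1987) has no gap. With hard constraints, prices alone do not suffice. For $n\ge3$, blocks that force $x\in\{0,1\}^n$ to have even and odd parity are incompatible, yet the convex hulls of their feasible sets meet.
- Stopping the ellipsoid method as soon as a relaxation is satisfied is the round-or-cut device (cf. Carr et al., 2000).

## 5. Limits to decomposition methods

**Proof of Theorem 2.1(b).** Let $\mathcal S$ be the set of operations in the supports of fractional polymorphisms of $\Gamma$. It contains the projections and is closed under composition, and its members are idempotent by (1). It has no cyclic operation of arity at least two, for otherwise $\Gamma$ would have a cyclic fractional polymorphism (Kozik and Ochremiak, 2015; Kolmogorov et al., 2017). Consequently there are disjoint non-empty sets $B_0,B_1\subseteq A$ such that each member of $\mathcal S$ preserves $B_0\cup B_1$ and acts on the two classes as a projection (Barto and Kozik, 2012; see Zhuk, 2024, Corollary 3).

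We use a standard construction to express Boolean clauses. Let $\rho^1,\dots,\rho^M$ be the tuples in $(B_0\cup B_1)^3$ whose pattern of classes satisfies a given three-literal clause. This set is closed under $\mathcal S$. Take one variable for each element of $A^M$, so that an assignment is an $M$-ary operation $g$. For each $\varphi\in\Gamma$ and each choice of tuples $a^1,\dots,a^M$ at which $\varphi$ is finite, take the term $t(g)=\varphi(g(a^1,\dots,a^M))$. For the operations $g$ that make all terms finite, define

$$Q_{t,g}=t(g)-\frac1M\sum_s\varphi(a^s).$$

By Tucker's theorem of the alternative there are integer vectors $z,\xi\ge0$ with $z^\top Q\ge0$, $Q\xi\le0$ and $z^\top Q+\xi^\top>0$. A non-zero $\xi$ is a multiple of a fractional polymorphism, so $(z^\top Q)_g>0$ whenever $g\notin\mathcal S$.

Now $(z^\top Q)_g$ is the value of $F=\sum_tz_tt$ at $g$, less the average of $F$ over the $M$ projections. Hence every projection minimizes $F$, and every minimizer lies in $\mathcal S$. On the three variables $(\rho^1_j,\dots,\rho^M_j)$, $j=1,2,3$, the zeros of the $\Gamma$-expression $F-\min F$ therefore take exactly the values $\rho^1,\dots,\rho^M$.

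Every $S\subseteq\{0,1\}^n$ is the projection of the solution set of $O(n2^n)$ three-literal clauses that involve all $n$ variables. Summing the corresponding expressions gives a block with $L=O(n)$. Its value function $v_S$ is zero at the points of $(B_0\cup B_1)^n$ with pattern in $S$, and at least one elsewhere. Thus

$$\min_x\{v_S(x)+v_{S'}(x)\}=0\iff S\cap S'\ne\emptyset.$$

A decomposition scheme therefore decides disjointness of subsets of a set of size $2^n$. This requires $\Omega(2^n)$ bits (Kalyanasundaram and Schnitger, 1992).

Finally, choose one point for each pattern, and let $S'$ be the complement of $S$. Gap-free minorants satisfy $w_1+w_2\ge1$. So $w_1\le0$ at the points with pattern in $S$, whereas $w_1\ge1-w_2\ge1$ at the others. $\square$

The subprograms of Section 4 are linear programs, not programs over $\Gamma$. One might hope to use instead a solver for $\Gamma$ as a black box, as is done in logic-based Benders Decomposition when cuts are inferred from optimal values (cf. Hooker and Ottosson, 2003). We allow such calls in a generous form. An *internal subprogram* for block $b$ is

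$$\min\ U(x^1,\dots,x^C)+\sum_{c=1}^C\gamma_c\,v_b(x^c),\tag{7}$$

where the master chooses weights $\gamma_c>0$ and any partial minimum $U$ of a $\Gamma$-expression, in which variables may also be identified. The master receives the optimal value and the set of all minimizers, and is charged $C$. Fixing linking variables and adding arbitrary terms from $\Gamma$ are special cases.

**Theorem 5.1** (Internal subprograms do not suffice). *There is a language satisfying (1), with a cyclic fractional polymorphism, for which the following holds on programs with two blocks of $O(n)$ terms each. A randomized master that learns about the blocks only through internal subprograms needs a total charge of $2^{\Omega(n)}$ to find an optimal $x$ with probability $1/2$.*

**Proof.** Let $A$ consist of two elements $o_1<o_2$ and 1024 mutually incomparable *labels* above both. For $b=1,2$, let $\sqcap_b$ and $\sqcup_b$ be minimum and maximum on comparable pairs, and let both return $o_b$ on two different labels. The uniform distribution $\omega_b$ on these two operations is cyclic.

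Let $h_b$ be $0$ at $o_b$, $4$ at $o_{3-b}$ and $8$ on labels. For each label $a$ put

$$\varphi_{b,a}(o_1,x)=h_b(x),\qquad\varphi_{b,a}(o_2,x)=h_b(x)+1-8[x=a],$$

and $\varphi_{b,a}(y,x)=+\infty$ if $y$ is a label. Both $\omega_1$ and $\omega_2$ improve $\varphi_{b,a}$. If the two values of $x$ are comparable, this is submodularity on a product of chains. If they are different labels, the $h_b$-terms fall by at least $8$, while at most one term $-8$ is lost. Let $\Gamma$ consist of these functions and those in (1).

Choose a vector $z$ of $n$ labels uniformly at random, and let $f_b=\sum_i\varphi_{b,z_i}(y_b,x_i)$. If $p_z(x)$ counts the coordinates in which $x$ agrees with $z$, then

$$v_b(x)=\sum_ih_b(x_i)-8\big(p_z(x)-n/8\big)_+.$$

The total cost is $2n$ at $z$, and at least $4n$ when $p_z(x)<n/8$. Call $x$ *close* to $z$ if $p_z(x)\ge n/8$. Every optimal $x$ is close to $z$.

Fix a subprogram (7). Let $G_z$ be its objective, and let $G\ge G_z$ be the same function with the terms $(p_z-n/8)_+$ omitted. We may assume that $G$ is somewhere finite. Call $z$ *revealed* if some minimizer of $G_z$ has a component $x^c$ close to $z$. If $z$ is not revealed, then $G_z$ and $G$ have the same minimum and the same minimizers. We bound the probability that $z$ is revealed.

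Let $Z$ be a set of revealed vectors, any two of which agree in at most $n/512$ coordinates. For each $z\in Z$, choose a minimizer $X^z=(x^{z,1},\dots,x^{z,C})$ that witnesses this. We claim that $|Z|\le544C$.

Suppose not. Whenever the number of $z\in Z$ with $x^{z,c}$ close to $z$ lies between $1$ and $544$ for some $c$, delete those $z$. This happens at most once for each $c$, so a non-empty set $Z$ remains. For each $c$ that number is now zero or larger than $544$, and it is not zero for all $c$.

In the list $(X^z)_{z\in Z}$, repeatedly replace two members that have different labels in some position by their images under $\sqcap_b$ and $\sqcup_b$. This does not increase the sum of the values of $U$. In each position, the multiset of entries changes only when two labels turn into $o_b$. The process therefore ends, with at most one kind of label $a^c_i$ left in position $(c,i)$; choose $a^c_i$ arbitrarily if none is left.

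Let $d(z,c)$ count the labels in $x^{z,c}$ that differ from the corresponding entry of $a^c$. All of these have disappeared, each saving $8\gamma_c$. Every final member costs at least $\min G$ under $G$, whereas $G_z(X^z)\le\min G$. Hence

$$\sum_c\gamma_c\sum_{z\in Z}\Big[d(z,c)-\big(p_z(x^{z,c})-n/8\big)_+\Big]\le0.\tag{8}$$

A bracket in (8) is non-negative if $x^{z,c}$ is not close to $z$. Otherwise it is at least $n/8-p_z(a^c)$, because $p_z(x^{z,c})\le d(z,c)+p_z(a^c)$.

At most $32$ members of $Z$ have $p_z(a^c)\ge n/16$. Indeed, $r$ such members give $r$ subsets of $\{1,\dots,n\}$ of size $s=\lceil n/16\rceil$ whose pairwise intersections have size at most $n/512\le s^2/(2n)$. The Cauchy–Schwarz inequality gives $(rs)^2/n\le rs+r^2s^2/(2n)$, and so $r\le32$.

Thus each inner sum in (8) that has a close component is at least $513n/16-32n>0$, and the others are non-negative. This contradiction proves the claim.

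Now take $Z$ maximal. Every revealed vector agrees with one of its members in more than $n/512$ coordinates. By Chernoff's bound, $z$ is revealed with probability at most $544C\,e^{-n/3072}$.

Fix the master's random choices and answer all its calls from the functions $G$. The calls and the output are then independent of $z$, and the true run coincides with this one unless some call reveals $z$. The output is close to $z$ with probability at most $e^{-n/3072}$. A master with total charge at most $T$ therefore succeeds with probability at most $(544T+1)e^{-n/3072}$. $\square$

The operations in this proof are modelled on $k$-submodularity (Huber and Kolmogorov, 2012). Hiding a reward near a random point is a familiar technique for oracle bounds (cf. Svitkina and Fleischer, 2011). The additional feature here is that the two blocks prefer different elements $o_b$. Each block alone can profitably discard its labels, although together they gain by keeping them.

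For the classes considered, then, short gap-free dual functions exist exactly when efficient decomposition is possible, and both exist exactly when the class has a cyclic fractional polymorphism. Unless P = NP, these are the classes whose programs can be solved in polynomial time at all. The results do not cover continuous variables, and we have made no attempt to reduce the degrees of the polynomials.
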